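# The Sample Complexity of Multiclass Detection and Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

The DS dimension determines how many examples are needed to learn a multiclass hypothesis class. We ask how many are needed only to *verify* a proposed label. We show that the answer is given by the Natarajan dimension $d_{\mathrm{Nat}}$, for arbitrary label spaces. The sample complexity is $\Theta((d_{\mathrm{Nat}}+\log(1/\delta))/\varepsilon)$ up to a factor of $(\log^*(1/\varepsilon))^3$ on the dimension. Moreover, there is a class that cannot be learned at all, but can be verified from $O(\log(1/\delta)/\varepsilon)$ examples.

These results come from a density theorem for binary prediction problems in which only the positive examples carry explanations. The exact inequality between density and dimension that holds in multiclass learning is false for such problems. We use an entropy argument in place of the algebraic one.

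## 1 Introduction

A multiclass learner sees examples $(x,h(x))$, for an unknown $h$ in a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and must produce the label of a new point. The cost of this task is now known. Brukhim et al. [BCDMY22] showed that it is finite exactly when the DS dimension $d_{\mathrm{DS}}$ of [DS14] is finite. Using the spanning lemma of [HMMS26], Pabbaraju [Pab26] proved that the density of the one-inclusion graph never exceeds $d_{\mathrm{DS}}$. Together with [ACSZ23, HMZ24], this gives the sample complexity
$$
\Theta\left(\frac{d_{\mathrm{DS}}+\log(1/\delta)}{\varepsilon}\right). \tag{1}
$$

The older Natarajan dimension $d_{\mathrm{Nat}}\le d_{\mathrm{DS}}$ [Nat89] has only a supporting role in this theory. There is an unlearnable class with $d_{\mathrm{Nat}}=1$ [BCDMY22]. In the agnostic setting $d_{\mathrm{Nat}}$ controls the $1/\varepsilon^2$ term, but a term in $d_{\mathrm{DS}}$ is needed alongside it [CEH+25, LHJG26].

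Often we do not need to produce the label. Some other system proposes an answer, and we only want to know whether it is right. For training we have past questions, the answers proposed for them, and the correct answers.

> **Question.** How many labeled examples are needed to predict whether the label of a new point equals a proposed one?

There are two obvious approaches. One is to learn the label and compare, at the cost (1). The other is to keep only the right-or-wrong verdicts and run a binary learner, which costs the graph dimension $d_{\mathrm G}\ge d_{\mathrm{DS}}$. We show that both can be infinitely wasteful.

### 1.1 Results

We begin with a simpler task, *detection*. The label space contains a special label $0$. The learner sees full labels, but only has to predict whether the test label is $0$. Equivalently, this is binary classification in which each positive example comes with an arbitrary explanation and negative examples come with none.

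The *pointed dimension* $d_0$ of $\mathcal H$ is the largest $d$ such that $\mathcal H$ contains a cube $\{0,y_1\}\times\dots\times\{0,y_d\}$, with all $y_i\ne0$, on some $d$ points. The *maximum pointed density* $\mu^0_{\mathcal H}(n)$ is the version of one-inclusion density that counts only confusions between $0$ and the other labels. Formal definitions are in Section 3.

**Theorem 1 (Pointed density versus pointed dimension).** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have pointed dimension $1\le d_0<\infty$. For every $n\ge1$,*
$$
\mu^0_{\mathcal H}(n)\le 10^5\,d_0\,\big(\log^*(n/d_0)\big)^3 .
$$
*If $d_0=1$, then $\mu^0_{\mathcal H}(n)\le2$.*

The bound does not depend on the number of labels. The inequality $\mu^0_{\mathcal H}(n)\le d_0$, which would be the exact analogue of [Pab26], is false (Remark 4.4). We do not know whether the factor involving $\log^*$ is needed when $d_0\ge2$.

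**Detection.** Theorem 1 determines the sample complexity of detection for every class, up to this factor.

**Theorem 2 (Sample complexity of detection).** *A class is PAC detectable if and only if $d_0<\infty$. For $2\le d_0<\infty$ and $\varepsilon,\delta\le1/100$, its sample complexity $m$ satisfies*
$$
\Omega\left(\frac{d_0+\log(1/\delta)}{\varepsilon}\right)\le m\le O\left(\frac{d_0\,(\log^*(1/\varepsilon))^3+\log(1/\delta)}{\varepsilon}\right).
$$
*For $d_0\le1$, it is $O(\log(1/\delta)/\varepsilon)$.*

Detection is a form of learning with privileged information [VV09]. Training examples also reveal more than has to be predicted in realizable regression [AHKKV23] and in robust learning [MHS22]. Those works characterize learnability through orientations of one-inclusion graphs, and their bounds lose logarithmic factors. In regression, excluding large cubes is necessary for learning, and [AHKKV23] conjecture that it is not sufficient. Theorem 2 shows that it is sufficient when only one of the two outcomes carries extra information.

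**Verification.** Now each example is a triple $(x,a,y)$, where $a$ is a proposed answer and $y$ is the correct label. The proposals come from an unknown source and may depend on the target in any way. Given a new pair $(x,a)$ from the same distribution, the learner must decide whether $a=y$.

**Theorem 3 (Sample complexity of verification).** *Theorem 2 holds for verification, with $d_{\mathrm{Nat}}$ in place of $d_0$. In particular, a class is PAC verifiable if and only if its Natarajan dimension is finite.*

The unlearnable class of [BCDMY22] can therefore be verified from $O(\log(1/\delta)/\varepsilon)$ examples. Each of the three classical dimensions now corresponds to a realizable task:

| Task | Training feedback | Dimension | Reference |
|---|---|---|---|
| Verify a label | right or wrong | $d_{\mathrm G}$ | [Han16], applied to the verdicts |
| Produce the label | correct label | $d_{\mathrm{DS}}$ | [BCDMY22, Pab26] |
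| Verify a label | correct label | $d_{\mathrm{Nat}}$ | **Theorem 3** |

Both gaps in $d_{\mathrm{Nat}}\le d_{\mathrm{DS}}\le d_{\mathrm G}$ can be infinite [DS14, BCDMY22].

**Selection.** Suppose that each point comes with a menu $\nu$ of at most $k$ proposals. The learner must return $y$ if $y\in\nu$, and "none of these" otherwise. If the menu is promised to contain $y$, the cost is governed by $O(d_{\mathrm{Nat}}\log k)$ [BCDMY22]. We remove the promise.

**Corollary 4 (Selection).** *For $k\ge2$, the sample complexity of selection is*
$$
O\left(\frac{d_{\mathrm{Nat}}\big(\log k+(\log^*(1/\varepsilon))^3\big)+\log(1/\delta)}{\varepsilon}\right).
$$

**The agnostic setting.** Here the distribution is arbitrary, and the benchmark is $\inf_{h\in\mathcal H}\Pr[h(x)\ne y]$. Unlike in agnostic multiclass learning, no DS term appears.

**Corollary 5 (Agnostic detection and verification).** *For $1\le d_0<\infty$ and sufficiently small $\varepsilon,\delta$, the agnostic sample complexity of detection is $\widetilde\Theta((d_0+\log(1/\delta))/\varepsilon^2)$. The same holds for verification, with $d_{\mathrm{Nat}}$ in place of $d_0$.*

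## 2 Proof Sketches

### 2.1 Upper-bounding Pointed Density

Draw a target $w\in\mathcal Y^n$ from a prior on the class, and reveal a random fraction of its coordinates. We must guess its set of zeros.

**A logarithmic bound.** Fix $w$, and consider the patterns in which each coordinate either keeps its nonzero value from $w$ or becomes $0$. These patterns form a family of VC dimension at most $d_0$. An $\varepsilon$-net argument then shows that every hypothesis consistent with the sample vanishes on few nonzero coordinates of $w$. This step follows [HW87, CS89]; a net theorem for partial concept classes appears in [BCT25].

A consistent hypothesis may still make many errors of the opposite kind. However, for a hypothesis drawn from the posterior, as in the Gibbs learner of [HKS94], the two kinds of error have the same expectation. This gives density $O(d_0\log(2+n/d_0))$, which already proves the qualitative characterization.

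**Trapping the errors.** The logarithm depends only on the size of the region in which we predict. We therefore take a rough guess made from a smaller sample, trap most of its errors in a small region, and predict afresh inside that region. Repairing a rough predictor in this way goes back to [Sch90], and related arguments reduce or remove the logarithm in binary classification [Sim15, Han16]. The $\varepsilon$-net bound traps the coordinates wrongly guessed to be zero. The difficulty is to trap the zeros that the guess missed.

**Localization.** Our main lemma shrinks a region containing few zeros to roughly logarithmic size, while keeping almost all of its zeros. Sample two sets $A$ and $B$ of zeros. Suppose that $A$ is still hard to predict once $B$ is known. Then $A$ can be hidden inside a very sparse random set $Q$.

By the chain rule, we may arrange that the labels on $Q$ say little about $B$, as in the pinning lemma of [Mon08, RT12]. We then obtain a hypothesis $v$ that carries little information about $(A,B)$, but whose labels on $A$ can occur together with zeros on $B$. Sauer's lemma says that $v$ allows few such splits of $A\cup B$. This is impossible, because the split was random. Applying the lemma $\log^*(n/d_0)$ times gives Theorem 1.

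### 2.2 Learning Results

A density bound gives a leave-one-out bound by the minimax theorem, and [ACSZ23] converts that into a PAC bound. For verification, we relabel $(x,a)$ by $0$ when $a$ is correct, and by the correct label otherwise. The correction then serves as the explanation, and the pointed dimension of the relabeled class is exactly $d_{\mathrm{Nat}}$.

## 3 Preliminaries

Logarithms, entropy $\mathrm H$ and mutual information $\mathrm I$ are in base $2$. We write $\log^*x\ge1$ for the number of times $\log$ must be applied to $\max(x,2)$ to reach a value at most $1$. A *$p$-random* set contains each element independently with probability $p$. We make the usual measurability assumptions.

Let $\Phi_d(t)=\sum_{j\le d}\binom tj$ and $\psi(x)=\log(e(1+x))$. On $[0,\infty)$, the function $\psi$ is increasing, concave and greater than $1$. For $d\ge1$ and $a\ge0$,
$$
\sum_{j\le d}\frac{a^j}{j!}\le2^{d\psi(a/d)},\qquad\text{and hence}\qquad \Phi_d(t)\le2^{d\psi(t/d)}. \tag{2}
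$$
Indeed, for $\theta=d/(d+a)$, the sum multiplied by $\theta^d$ is at most $e^{\theta a}\le e^d$.

For a label $y$, put $\bar y=\mathbb 1[y\ne0]$. A distribution on $\mathcal X\times\mathcal Y$ is *realizable* if $\inf_{h\in\mathcal H}\Pr[h(x)\ne y]=0$.

**Definition 3.1 (Detection and verification).** A detection algorithm receives i.i.d. examples $(x,y)$ and returns $f:\mathcal X\to\{0,1\}$, with error $\Pr[f(x)\ne\bar y]$. A verification algorithm receives i.i.d. examples $(x,a,y)$ and returns $f:\mathcal X\times\mathcal Y\to\{0,1\}$, with error $\Pr[f(x,a)\ne\mathbb 1[a\ne y]]$.

The sample complexity is the least sample size at which some algorithm has error at most $\varepsilon$ with probability at least $1-\delta$, whenever the law of $(x,y)$ is realizable. In the agnostic setting the law is arbitrary, and $\varepsilon$ is replaced by $\inf_h\Pr[h(x)\ne y]+\varepsilon$.

**Definition 3.2 (Natarajan and pointed dimensions).** The Natarajan dimension is the largest $d$ such that $\prod_{i=1}^d\{a_i,y_i\}\subseteq\mathcal H|_S$ for some $S\in\mathcal X^d$ and labels $a_i\ne y_i$. The pointed dimension is defined in the same way, with every $a_i=0$.

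**Definition 3.3 (One-inclusion graph [HLW94, DS14]).** The one-inclusion graph of $W\subseteq\mathcal Y^n$ has vertex set $W$. Its edges in direction $i$ are the classes of vertices that agree outside coordinate $i$. Edges in different directions are regarded as distinct, and $e_i(w)$ is the edge in direction $i$ containing $w$.

For an edge $e$ in direction $i$, let $e^0=\{w\in e:w_i=0\}$ and $e^+=e\setminus e^0$. The edge is *mixed* if both parts are nonempty.

**Definition 3.4 (Pointed density).** For a distribution $\pi$ on a finite $W\subseteq\mathcal Y^n$, let
$$
\operatorname{dens}^0(W,\pi)=\sum_e\min\{\pi(e^0),\pi(e^+)\}.
$$
The maximum pointed density $\mu^0_{\mathcal H}(n)$ is the supremum of this quantity over $S\in\mathcal X^n$, finite nonempty $W\subseteq\mathcal H|_S$, and $\pi$.

For uniform $\pi$, the pointed density is the number of mixed edges per vertex. In general, the edges in direction $i$ contribute the least possible probability of error when $\bar w_i$ is guessed from the other coordinates of $w\sim\pi$.

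We use the following result in Section 5.

**Theorem 3.5 ([ACSZ23, Theorem 2.1]).** *Fix a loss with values in $[0,1]$, and let $4$ divide $m$. Consider a learning rule that ignores the order of its sample, and whose total leave-one-out loss is at most $\beta$ on every realizable sample of size at most $m$. Draw $m$ examples from a realizable distribution. With probability at least $1-\delta$, the predictors trained on the prefixes of lengths $m/4,\dots,m-1$ have average risk at most $4.82(\beta+\log(2/\delta))/m$.*

## 4 Main Structural Result

Fix a finite $W\subseteq\mathcal Y^n$ of pointed dimension at most $d$, where $d\ge1$. Fix a distribution $\pi$ on $W$, and let $w\sim\pi$. For $v\in W$, write $Z(v)=\{i:v_i=0\}$.

An *observation* is a list $O=((P_1,w_{P_1}),\dots,(P_r,w_{P_r}))$, where $(P_1,\dots,P_r)$ is a random tuple of subsets of $[n]$ independent of $w$. Its *cost* is $\max_i\sum_j\Pr[i\in P_j]$. A random set is *fresh* if it is independent of everything drawn before it.

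Once a sampling rate $p\in(0,1/3]$ is fixed, we measure a random set $F\subseteq[n]$ by
$$
\|F\|=\frac pd\,\mathbb E|F|.
$$

### 4.1 A One-sided Net Bound

The general bound uses the pointed dimension only through the next lemma.

**Lemma 4.1 (Few splits).** *For $v\in W$ and $U\subseteq[n]$, let $\mathcal C(v,U)$ consist of the sets $C\subseteq U\setminus Z(v)$ for which some $u\in W$ agrees with $v$ on $C$ and vanishes on $U\setminus C$. Then $|\mathcal C(v,U)|\le\Phi_d(|U|)$.*

*Proof.* Suppose that this set family shatters $J$. Then $v$ is nonzero on $J$, and $\prod_{i\in J}\{0,v_i\}\subseteq W|_J$. Hence $|J|\le d$, and Sauer's lemma applies. ∎

**Lemma 4.2 (One-sided net bound).** *Let $O$ be an observation, and let $F\subseteq[n]\setminus Z(w)$ be determined by $(w,O)$. Let $P$ be a fresh $p$-random set, and put $z_i=\Pr[w_i=0\mid O,P,w_P]$. Then*
$$
\frac pd\,\mathbb E\sum_{i\in F}z_i\le6\,\psi(\|F\|).
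$$

*Proof.* The posterior of $w$ is supported on vectors that agree with $w$ on $P$. Therefore
$$
\sum_{i\in F}z_i\le X:=\max\{|F\cap Z(v)|:v\in W,\ v_P=w_P\}.
$$

Condition on $(w,O)$, which fixes $F$, and let $m=\lceil d\,\psi(p|F|/d)\rceil$. Take $v$ attaining the maximum. Every $m$-subset $B$ of $F\cap Z(v)$ is disjoint from $P$ and satisfies $P\cap F\in\mathcal C(w,(P\cap F)\cup B)$. Using Lemma 4.1 and then (2),
$$
\begin{aligned}
\mathbb E\binom Xm
&\le\sum_{U\subseteq F}\ \sum_{\substack{C\in\mathcal C(w,U)\\|U\setminus C|=m}}\Pr[P\cap F=C]\\
&\le p^{-m}\sum_{U\subseteq F}\Pr[P\cap F=U]\,\Phi_d(|U|)
=p^{-m}\sum_{j\le d}\binom{|F|}jp^j\le(2/p)^m.
\end{aligned}
$$

When $X\ge m$ we have $\binom Xm\ge(X/m)^m$. Jensen's inequality thus gives
$$
\mathbb EX\le m+\frac{2m}p\le\frac{6d}p\,\psi(p|F|/d).
$$
Averaging over $(w,O)$ and using the concavity of $\psi$ finishes the proof. ∎

### 4.2 Localizing the Zeros

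**Lemma 4.3 (Localization).** *Let $O$ be an observation, let $R\subseteq[n]$ be determined by $O$, and put $G=R\cap Z(w)$. Suppose that $\|G\|\le\kappa$ and $\|R\|\le\rho$, where $\kappa\ge1$ and $\rho\ge2$. Then $O$ can be extended, at additional cost at most $4p$, to an observation that determines a set $R'\subseteq R$ with*
$$
\|R'\|\le9\kappa^2\log\rho\qquad\text{and}\qquad\|G\setminus R'\|\le4\,\psi(3\kappa).
$$

*Proof.* Using fresh randomness, place each coordinate independently in $P_A$ with probability $p$, in $P_B$ with probability $2p$, and in neither otherwise. Let
$$
A=G\cap P_A,\qquad B=G\cap P_B,\qquad T=A\cup B.
$$
Observing $w$ on $P_A$ and $P_B$ costs $3p$ and reveals these three sets.

**Step 1: A sparse sample that says little about $B$.** Given $(w,O)$, the set $B$ is a $2p$-random subset of $G$. Compare its law with that of a $(2p/\rho)$-random subset of $R$. Each coordinate of $G$ contributes at most $2p\log\rho$ to the relative entropy. Each coordinate of $R\setminus G$ contributes $-\log(1-2p/\rho)\le4p/\rho$. The reference law depends only on $O$, so
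$$
\mathrm I(B;w\mid O)\le2\kappa d\log\rho+4d\le6\kappa d\log\rho.
$$

Let $s=\lceil6\kappa\log\rho\rceil$ and $\eta=p/s$. Draw fresh $\eta$-random sets $Q_1,\dots,Q_s$, and let $O_j$ consist of $O$ and the pairs $(Q_l,w_{Q_l})$ for $l<j$. By the chain rule and data processing,
$$
\sum_{j=1}^s\mathrm I(B;Q_j,w_{Q_j}\mid O_j)\le\mathrm I(B;w\mid O)\le sd.
$$
Fix an index $j$ whose term is at most $d$, and write $O'=O_j$. Passing from $O$ to $O'$ costs at most $p$.

For a fixed set $Q$, let $D_Q(O',B)$ be the relative entropy of the law of $w_Q$ given $(O',B)$ with respect to its law given $O'$. Since $Q_j$ is independent of $(w,O',B)$, our choice of $j$ says that
$$
\mathbb E\,D_Q(O',B)\le d\quad\text{whenever $Q$ is $\eta$-random and independent of $(O',B)$.} \tag{3}
$$

**Step 2: The new region.** Define
$$
q_i=\Pr[i\in A\mid O',B,A\cap[i-1]],\qquad z_i=\Pr[w_i=0\mid O',B],
$$
$$
R'=\{i\in R:\ q_i>\eta\ \text{ or }\ z_i>1/2\}.
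$$
By Markov's inequality,
$$
\mathbb E|R'|\le\frac{\mathbb E|A|}\eta+2\,\mathbb E|G|=(s+2)\,\mathbb E|G|.
$$
As $s+2\le9\kappa\log\rho$, this proves the first bound.

The event $i\in G\setminus R'$ is determined by $(w,O',B,A\cap[i-1])$. It implies $i\notin B$, because $z_i=1$ on $B$. On this event, the conditional probability that $i\in A$ is $p/(1-2p)$. Therefore
$$
p\,\mathbb E|G\setminus R'|\le\mathbb E|A\setminus R'|. \tag{4}
$$
The remaining steps bound the right-hand side. Their random variables are used only in the analysis.

**Step 3: Hiding $A\setminus R'$ in a sparse set.** Build a set $Q$ by going through $i=1,\dots,n$ with fresh coins.

- If $q_i>\eta$, include $i$ with probability $\eta$.
- If $q_i\le\eta$ and $i\in A$, include $i$.
- If $q_i\le\eta$ and $i\notin A$, include $i$ with probability $(\eta-q_i)/(1-q_i)$.

Given $O'$, $B$, $A\cap[i-1]$ and the earlier coins, coordinate $i$ is included with probability exactly $\eta$. So $Q$ is $\eta$-random and independent of $(O',B)$. By construction, $A\setminus R'\subseteq Q$.

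**Step 4: Two auxiliary hypotheses.** With fresh randomness, draw $u$ from the law of $w$ given $(O',B)$. Then draw $v$ from the law of $w$ given $O'$, conditioned to agree with $u$ on $Q$. This is well defined, because $u$ lies in the support of that law.

Consider the law of $v$ given $(O',A,B,Q)$ and the law of $w$ given $O'$. They induce the same conditional distributions once the coordinates in $Q$ are fixed. Their relative entropy is therefore that of their marginals on $Q$, which is $D_Q(O',B)$. By (3),
$$
\mathrm I(v;A,B\mid O')\le\mathrm I(v;A,B,Q\mid O')\le d. \tag{5}
$$

Let
$$
A^+=\{i\in A\setminus R':u_i\ne0\},\qquad N=A\setminus A^+.
$$
Given $(O',A,B)$, each $i\in A\setminus R'$ has $u_i\ne0$ with probability $1-z_i\ge1/2$. Hence
$$
\mathbb E|A\setminus R'|\le2\,\mathbb E|A^+|. \tag{6}
$$
The vector $u$ vanishes on $B$. On $A^+\subseteq Q$ it is nonzero and agrees with $v$. Since $T\setminus N=A^+\cup B$, we get
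$$
A^+\in\mathcal C(v,\,T\setminus N). \tag{7}
$$

**Step 5: Comparing entropies.** Given $(w,O',T)$, the set $A$ is a $\tfrac13$-random subset of $T$. Under this law, a set $C\subseteq T$ has probability $(2/3)^{|T|}\,2^{-|C|}$. Thus
$$
\mathrm H(A\mid T,O')=\log(3/2)\,\mathbb E|T|+\mathbb E|A|.
$$
The pair $(A,T)$ carries the same information as $(A,B)$. So (5) gives
$$
\mathrm H(A\mid T,O',v)\ge\log(3/2)\,\mathbb E|T|+\mathbb E|A|-d.
$$

For an upper bound, describe $A$ by first giving $N$ and then $A^+$. Entropy is at most cross-entropy with respect to the $\tfrac13$-random law, so
$$
\mathrm H(N\mid T)\le\log(3/2)\,\mathbb E|T|+\mathbb E|N|.
$$
We also have $\mathbb E|T|\le3\kappa d$. By (7), Lemma 4.1, (2) and concavity,
$$
\mathrm H(A^+\mid N,T,v)\le\mathbb E\log\Phi_d(|T|)\le d\,\psi(3\kappa).
$$

Comparing the lower and upper bounds yields
$$
\mathbb E|A^+|=\mathbb E|A|-\mathbb E|N|\le d+d\,\psi(3\kappa)\le2d\,\psi(3\kappa).
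$$
Together with (4) and (6), this gives $\|G\setminus R'\|\le4\psi(3\kappa)$. ∎

### 4.3 Proof of the General Bound in Theorem 1

Set
$$
L=\log^*(n/d),\qquad\kappa=2^{13}L\log(2L),\qquad K=3dL\kappa.
$$
Call $c\in(0,1/2]$ *good* if some observation of cost at most $c$ determines a guess $\widehat Z$ with $\mathbb E|\widehat Z\,\triangle\,Z(w)|\le K/c$. Every such $c$ with $c\le K/n$ is trivially good. We will show that $c$ is good whenever $c/3$ is good. It then follows that $1/2$ is good.

Suppose that $O$ and $\widehat Z$ witness that $c/3$ is good. Fix the rate $p=c/(9L)$. Then $\|\widehat Z\,\triangle\,Z(w)\|\le\kappa$, and we need a new guess for which this quantity is at most $\kappa/3$.

**False zeros.** Apply Lemma 4.2 to $F=\widehat Z\setminus Z(w)$, and let $R^+=\{i\in\widehat Z:z_i\le1/2\}$. We have
$$
\mathbb E|R^+|\le2\,\mathbb E\sum_{i\in\widehat Z}(1-z_i)=2\,\mathbb E|F|,\qquad|F\setminus R^+|\le2\sum_{i\in F}z_i.
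$$
So, at additional cost $p$,
$$
\|R^+\|\le2\kappa,\qquad\|F\setminus R^+\|\le12\,\psi(\kappa). \tag{8}
$$

**Missed zeros.** Start from $R_0=[n]\setminus\widehat Z$. Apply Lemma 4.3 repeatedly to obtain $R_0\supseteq R_1\supseteq\dots\supseteq R_L$, at additional cost $4Lp$. Every zero in $R_0$ is an error of $\widehat Z$, so $\|R_t\cap Z(w)\|\le\kappa$ for all $t$.

To track the sizes, put $a=9\kappa^2$, $x_0=\max(2,n/d)$ and $x_{t+1}=\max(2,\log x_t)$. We claim that $\|R_t\|\le a^2x_t$. This is clear for $t=0$. Using $\rho=a^2x_t$ in the lemma gives
$$
\|R_{t+1}\|\le a(2\log a+\log x_t)\le a(\log a+1)\,x_{t+1}\le a^2x_{t+1}.
$$
Since $x_L=2$, summing the losses over the rounds gives
$$
\|R_L\|\le162\kappa^4,\qquad\|(R_0\cap Z(w))\setminus R_L\|\le4L\,\psi(3\kappa). \tag{9}
$$

**Predicting inside the region.** Let $R=R^+\cup R_L$, so that $\|R\|\le164\kappa^4$. Observe one more fresh $p$-random set. Let $z_i'$ be the posterior probability that $w_i=0$, given everything observed. Inside $R$, guess zero exactly when $z_i'>1/2$. Outside $R$, keep the guess $\widehat Z$.

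The expected number of errors inside $R$ is
$$
\mathbb E\sum_{i\in R}\min(z_i',1-z_i')\le2\,\mathbb E\sum_{i\in R}z_i'(1-z_i')=2\,\mathbb E\sum_{i\in R\setminus Z(w)}z_i'.
$$
By Lemma 4.2, applied to $R\setminus Z(w)$, this is at most $12(d/p)\,\psi(164\kappa^4)$.

**Putting it together.** The total cost is at most $c/3+(4L+2)p\le c$. The errors outside $R$ are bounded in (8) and (9). The error set of the new guess therefore has $\|\cdot\|$-measure at most
$$
28L\,\psi(164\kappa^4)\le28L(9+4\log\kappa)\le28L(61+8\log L)\le\kappa/3,
$$
where we used $\log\kappa\le13+2\log L$. So $c$ is good.

We now have an observation of cost at most $1/2$ and a guess with at most $2K$ expected errors. Each coordinate $i$ is unobserved with probability at least $1/2$. Conditioned on any choice of observed sets that omits $i$, the guess at $i$ is a function of the other coordinates of $w$. Hence
$$
\operatorname{dens}^0(W,\pi)\le4K\le10^5\,d\,L^2\log(2L)\le10^5\,d\,L^3.
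$$
Every finite $W\subseteq\mathcal H|_S$ has pointed dimension at most $d_0$, which proves the general bound. ∎

### 4.4 Pointed Dimension One

Now let $d=1$. We assign a guess in $\{0,1\}$ to each edge so that every vertex sees at most two wrong guesses. This implies $\operatorname{dens}^0(W,\pi)\le2$ for every $\pi$. An edge that is not mixed receives the guess that is right for all its vertices.

Join two vertices if they differ in exactly one coordinate and one of them is $0$ there. Each mixed edge lies in one connected component, so we treat the components separately.

Take a walk that visits every vertex of a component. Order the coordinates that vanish somewhere in the component by the time at which they first vanish. Break ties at the starting vertex arbitrarily. Call two coordinates *compatible* if some member of $W$ vanishes on both. We need two facts.

1. *The coordinates that precede $j$ and are compatible with $j$ are pairwise compatible.* This is clear if $j$ vanishes at the start. Otherwise, let $v$ be the vertex just before $j$ first vanishes. Until then, coordinate $j$ has kept a single value $\tau\ne0$. If $i$ precedes $j$ and is compatible with it, then $W|_{(i,j)}$ contains $(0,\tau)$, $(0,0)$, $(v_i,\tau)$ and $(v_i,0)$. Since $d=1$, this forces $v_i=0$. So $v$ vanishes on all such $i$.

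2. *If $v$ is nonzero at $i\ne j$, and both $e_i(v)$ and $e_j(v)$ are mixed, then $i$ and $j$ are incompatible.* Otherwise $\{0,v_i\}\times\{0,v_j\}\subseteq W|_{(i,j)}$.

For a mixed edge in direction $i$, let $u$ be its unique vertex with $u_i=0$. Guess $1$ if $i$ is the last element of $Z(u)$, and guess $0$ otherwise.

Consider a vertex $v$. If $Z(v)$ is empty, it sees no wrong guess. Otherwise, let $j$ be the last element of $Z(v)$. Among the zeros of $v$, only $j$ can be guessed wrongly. A wrongly guessed nonzero coordinate has a mixed edge, precedes $j$, and is compatible with $j$. By the two facts, there is at most one such coordinate. This completes the proof of Theorem 1. ∎

**Remark 4.4 (Density can exceed dimension).** Take $r$ disjoint blocks of $m\ge2$ coordinates. A *stack* on a block is a sequence of distinct coordinates of that block. It labels each of its members by the prefix ending at that member, and labels the rest of the block by $0$. Let $W$ consist of all choices of one stack per block in which at most one stack is not full.

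Coordinates in different blocks are never both $0$. If two nonzero labels occur together within a block, the longer one forces the other coordinate to be nonzero. So $d_0=1$.

A block has $m!/j!$ stacks with $j$ zeros. Any zero can be pushed onto its stack without changing other labels. For uniform $\pi$, it follows that
$$
\operatorname{dens}^0(W,\pi)=\frac{r\sum_{j=1}^mj/j!}{1+r\sum_{j=1}^m1/j!}\ \longrightarrow\ \frac e{e-1}>1\qquad(r,m\to\infty).
$$

This class also has $d_{\mathrm{DS}}\ge r$, and its zero patterns have VC dimension $m$. Thus neither learning the explanations nor discarding them gives a bound in terms of $d_0$.

## 5 Learning Results

### 5.1 Realizable Case

#### 5.1.1 Detection

*Proof of Theorem 2.* If $d_0=0$, all hypotheses have the same zeros and no examples are needed. Assume that $1\le d_0<\infty$.

For each finite set $X\subseteq\mathcal X$, fix the guesses on the edges of $\mathcal H|_X$ provided by Lemma A.1. Given a sample and a test point $x$, predict as follows. If $x$ occurs in the sample with label $y$, return $\bar y$. Otherwise, let $X$ consist of $x$ and the sample points, and return the guess on the edge in direction $x$ specified by the sample.

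This rule ignores the order of the sample. In a leave-one-out experiment it can err only at points that occur once, and for all those points it uses the same set $X$. By Theorem 1, its total leave-one-out loss on realizable samples of size at most $m$ is at most
$$
\beta(m)=2\cdot10^5\,d_0\,(\log^*(m/d_0))^3. \tag{10}
$$
When $d_0=1$, it is at most $4$.

Apply Theorem 3.5, and return the majority vote of the prefix predictors. The vote errs only where at least half of the predictors err. With probability at least $1-\delta$, its error is therefore at most $9.64(\beta(m)+\log(2/\delta))/m$.

This is at most $\varepsilon$ for the stated sample size with a large enough constant. Indeed, if $m/d_0\le\varepsilon^{-2}$, then $\log^*(m/d_0)=O(\log^*(1/\varepsilon))$. Otherwise, use $(\log^*x)^3/x=o(x^{-1/2})$.

For the lower bound, restrict to distributions on $d$ points that carry a cube $\prod_i\{0,y_i\}$, with targets in that cube. The label of a point is then determined by whether it is zero. So detection is binary learning of $\{0,1\}^d$, which for $d\ge2$ needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples [BEHW89, EHKV89]. Take $d=d_0$, or let $d\to\infty$ if $d_0=\infty$. ∎

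#### 5.1.2 Verification and Selection

*Proof of Theorem 3.* Let $0$ be a new symbol. For $h\in\mathcal H$, define a function on $\mathcal X\times\mathcal Y$ by
$$
h^\circ(x,a)=\begin{cases}0&\text{if }h(x)=a,\\ h(x)&\text{otherwise.}\end{cases}
$$
Relabel each example $(x,a,y)$ in the same way, replacing $y$ by $0$ when $y=a$. This relabeling is invertible, and $h^\circ$ is correct on the new example exactly when $h(x)=y$. Verification for $\mathcal H$ is therefore the same problem as detection for $\mathcal H^\circ=\{h^\circ:h\in\mathcal H\}$.

For labels $y_i\in\mathcal Y$, the class $\mathcal H^\circ$ contains $\prod_i\{0,y_i\}$ on the points $(x_i,a_i)$ if and only if $a_i\ne y_i$ for all $i$ and $\mathcal H$ contains $\prod_i\{a_i,y_i\}$ on the points $x_i$. Hence $d_0(\mathcal H^\circ)=d_{\mathrm{Nat}}(\mathcal H)$, and Theorem 2 applies. ∎

*Proof of Corollary 4.* We use the following result of [BCDMY22]. If $W\subseteq[k]^n$ has Natarajan dimension at most $d$, then each edge can be oriented toward one of its vertices so that every vertex has $O(d\log k)$ edges oriented away from it.

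Treat $(x,\nu)$ as the point, and replace $y$ by a symbol $\bot$ when $y\notin\nu$. Charge no loss on examples labeled $\bot$, and discard them in training. On the remaining points and the test point, consider the patterns of $\mathcal H$ that stay inside every menu. Predict from an orientation of this class as above, handling repeated points as in Section 5.1.1. If no pattern fits, return any element of the menu.

This rule has total leave-one-out loss $O(d_{\mathrm{Nat}}\log k)$. Theorem 3.5 and a plurality vote give a predictor $g(x,\nu)\in\nu$ with
$$
\Pr[y\in\nu,\ g(x,\nu)\ne y]\le\varepsilon/2.
$$

Next, apply Theorem 3 with accuracy $\varepsilon/2$ to fresh triples $(x,g(x,\nu),y)$. Run both stages with failure probability $\delta/2$. Return $g(x,\nu)$ if the verifier accepts it, and "none of these" otherwise. The output can be wrong only if the verifier errs or the displayed event occurs. ∎

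### 5.2 Agnostic Case

*Proof of Corollary 5.* We use the compression argument of [DMY16]. By (10), there is $n_0=O(d_0)$ with $\beta(n_0+1)\le(n_0+1)/3$. By exchangeability, the rule of Section 5.1.1 trained on $n_0$ examples has expected error at most $1/3$ on every realizable distribution.

Given $m$ examples, let $S'$ be a largest realizable subsample. If it is nonempty, the minimax theorem gives a distribution on $n_0$-tuples from $S'$ under which each example of $S'$ is predicted correctly with probability at least $2/3$. By Hoeffding's inequality and a union bound, the majority over some $O(\log m)$ tuples is correct on all of $S'$. Return this majority, or a fixed predictor if $S'$ is empty.

The output is determined by $k=O(d_0\log m)$ sample examples. For each of the $m^k$ choices of their indices, Hoeffding's inequality applies to the remaining examples. The output's empirical error is at most the empirical multiclass error of every $h\in\mathcal H$. A union bound, and one more application of Hoeffding's inequality to a nearly optimal $h$, bound the excess error by
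$$
O\left(\sqrt{\frac{d_0\log^2m+\log(1/\delta)}m}\right)
$$
with probability at least $1-\delta$. This gives the upper bound.

For the lower bound, restrict the points and labels to a pointed cube. The benchmark is then at most the binary Bayes error, so the agnostic lower bound for VC dimension $d_0$ applies [AB99, Chapter 5]. The statement for verification follows from the relabeling in Section 5.1.2. ∎

## 6 Concluding Thoughts

Pseudo-cubes are what separate the DS dimension from the Natarajan dimension. Our results show that they prevent a learner from producing labels, but only genuine cubes prevent it from checking them. The guarantee for verification holds on the distribution of proposals seen in training. This restriction is necessary, since a verifier that accepted the correct label and rejected all others would be a multiclass learner.

The main open question is whether $\mu^0_{\mathcal H}(n)=O(d_0)$. We have proved this only for $d_0=1$, and we do not know whether the density is bounded in $n$ for $d_0=2$. By Remark 4.4, any proof must lose a constant factor that the rank argument of [Pab26] does not. It would also be interesting to find a list version of verification that is governed by the $\ell$-Natarajan dimension.

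## A From Density to Guesses over Infinite Label Spaces

The following lemma takes the place of the usual orientation lemma. Its compactness step is as in [BCDMY22, Pab26].

**Lemma A.1.** *Let $S\in\mathcal X^n$ and $W=\mathcal H|_S$. There is a map $\sigma$ from the edges of $W$ to $\{0,1\}$ such that every $w\in W$ satisfies*
$$
|\{i:\sigma(e_i(w))\ne\bar w_i\}|\le2\,\mu^0_{\mathcal H}(n).
$$

*Proof.* First let $W'\subseteq W$ be finite and nonempty, with edge set $E'$. For $q\in[0,1]^{E'}$, the quantity $\sum_i|q(e_i(w))-\bar w_i|$ is affine in $q$. By the minimax theorem,
$$
\min_q\max_{w\in W'}\sum_i|q(e_i(w))-\bar w_i|
=\max_\pi\sum_{e\in E'}\min\{\pi(e^0),\pi(e^+)\}\le\mu^0_{\mathcal H}(n).
$$
Rounding an optimal $q$ to the nearest integers at most doubles each term. This gives the required guesses for $W'$.

Now let $E$ be the edge set of $W$. The condition for one vertex involves only $n$ edges, so it defines a closed subset of the compact space $\{0,1\}^E$. Distinct edges of a finite $W'$ lie in distinct edges of $W$. The finite case therefore shows that any finitely many of these closed sets intersect. By compactness, they all intersect. ∎
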